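# PolarMix: Optimal Decorrelation of Highly Ill-Conditioned Sensing Matrices by a Low-Rank Mixer

Claude

*Autonomous unpublished manuscript*

## Abstract

Sparse recovery theory favors sensing matrices of low mutual coherence, yet many practical matrices have nearly parallel columns. The DogRot preconditioner replaces such a matrix $A$ by $AQ$, at the price of changing the signal $x$ into $Q^{-1}x$. We determine how much coherence can be removed for a given distortion $\|Q^{-1}-I\|_F^2$.

For every $A$ with $n$ columns and rank at least $d\ge2$, we construct a mixer of distortion less than $d$. Its coherence is arbitrarily close to that of the best packing of $n$ lines in $\mathbb R^d$, which is at most $\sqrt{2\log(2n)/d}$. Among mixers that keep column norms comparable, the two guarantees cannot both be improved in the worst case. We also prove lower bounds for every matrix with many nearly parallel columns. Finally, we correct the main inequality for DogRot and find its coherence up to absolute constants. To reach a small fixed coherence, DogRot needs distortion of order $n$, whereas order $\log n$ suffices.

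## 1 Introduction

In compressed sensing, a sparse vector $x\in\mathbb R^n$ is observed through
$$y=Ax+\text{noise},\qquad A\in\mathbb R^{p\times n},\quad p<n. \tag{1}$$
Throughout, $A$ has unit columns $a_j$ and Gram matrix $G=A^\top A$. For a matrix $B$ with nonzero columns, put $\hat b_j=b_j/\|b_j\|$. Its *mutual coherence* (MC) is $\mu(B)=\max_{i\ne j}|\hat b_i^\top\hat b_j|$. Standard guarantees for (1) assume small MC or the restricted isometry property (RIP).

The DogRot paper [DR] addresses matrices with $\mu(A)\approx1$. It writes $Ax=(AQ)(Q^{-1}x)$ and takes $Q=I+\sqrt\epsilon K$, where $K$ is skew-symmetric with independent standard Gaussian entries below the diagonal. With $B=AQ$ and $\alpha=1+\epsilon(n-1)$, its main result [DR, Theorem 3.7] asserts that
$$P\Big\{|\hat b_i^\top\hat b_j|\ge\frac{(1-\epsilon)G_{ij}}{\alpha}+\tau\Big\}\le2\exp\Big(-\frac{\alpha^2\tau^2}{4\epsilon^2\|G-I\|_F^2}\Big). \tag{2}$$
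The derivation is approximate, and (2) can fail (Section 3.4). Moreover, if $\epsilon n\ge1$ and a fixed fraction of the pairs of columns are nearly parallel, the exponent stays bounded. The inequality then does not control the MC.

We replace DogRot by a low-rank *polar mixer* and obtain the following results.

- **A tail bound independent of $G$.** For any $2\le d\le\operatorname{rank}A$, the right side of (2) becomes $2e^{-d\tau^2/2}$, and the centering term becomes arbitrarily small. A suitable choice of mixer approaches the optimal line packing in $\mathbb R^d$. The distortion is less than $d$ (Theorem 3.3).
- **Support preservation.** Variants of the mixer control $\|Q^{-1}x-x\|_\infty$ for all signals at once (Theorem 3.4).
- **Optimality.** The trade-off is optimal in the worst case (Theorem 3.5). For every matrix with a fixed fraction of sufficiently close columns, it is optimal up to a constant for the RIP, and up to $O(\log(1/\mu))$ for coherence $\mu$ (Theorem 3.6).
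- **A sharp law for DogRot.** We prove a valid form of (2) and matching upper and lower bounds for the expected MC (Theorem 3.7).

Below, $\|\cdot\|$ is the Euclidean or operator norm, and $\|\cdot\|_{\max}$ is the largest absolute entry. The letters $c,C$ denote positive absolute constants, and $\asymp$ means equality up to such constants.

## 2 Background: Coherence Reduction for Highly Ill-Conditioned Matrices

### 2.1 Highly Ill-Conditioned Sensing Matrix

Our constructions assume only a lower bound on the rank. For lower bounds on distortion, we use a quantitative version of the class studied in [DR].

**Definition 2.1 (Highly Ill-Conditioned Matrix).** The matrix $A$ is a *$(\beta,\delta)$-HIM* if there are $m=\beta n$ disjoint pairs $\{i,j\}$ with $|G_{ij}|\ge1-\delta$.

The heavy-tail condition of [DR] implies this property. Indeed, suppose a fraction $\rho$ of all pairs satisfy $|G_{ij}|\ge1-\delta$. A maximal disjoint family of these pairs meets all of them, so it has at least $\rho n/4$ members.

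Our benchmark is $\mu_{n,d}$, the least MC of a real $d\times n$ matrix (Strohmer & Heath, 2003). A uniformly random unit vector $\theta\in\mathbb R^d$ satisfies the cap bound (Ball, 1997)
$$P\{|\theta_1|\ge\tau\}\le2e^{-d\tau^2/2}. \tag{3}$$
Choosing vectors greedily therefore gives $\mu_{n,d}\le\sqrt{2\log(2n)/d}$.

### 2.2 Prior Arts

Most work on coherence reduction multiplies $A$ on the left (Elad, 2007), which cannot separate equal columns. Feng (2026) combines DogRot with a left whitening step and refers to the DogRot work for the analysis of $Q$.

The closest constructions on the right are due to Kasiviswanathan & Rudelson (2018; 2019). They prove a restricted eigenvalue bound for $A\Phi^\top\Phi$, and the RIP for $AR$, with $\Phi$ and $R$ random and $A$ of large stable rank. Our mixer inserts a whitening factor between $\Phi^\top$ and $\Phi$ and adds the identity. This makes it invertible and removes the stable rank assumption.

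Ho & Hwang (2022) factor a dictionary as the product of an invertible matrix, an RIP matrix and an orthogonal matrix. More simply, linear algebra shows that any matrix with the same size and column space as $A$ has the form $AQ$. Low coherence alone is therefore easy to obtain. Our contribution is to determine how close $Q^{-1}$ can then be to the identity.

For line packings, the tensor power arguments of Welch (1974) and Alon (2009) show that coherence $\mu\in[n^{-1/2},1/2]$ requires dimension at least $c\log n/(\mu^2\log(1/\mu))$. The RIP of order $k$ requires dimension of order $k\log(n/k)$ (Foucart & Rauhut, 2013). Theorem 3.6 gives analogues of these bounds with distortion in place of dimension. Its first part uses the same tensor method.

## 3 Optimal Decorrelation via a Low-Rank Mixer

### 3.1 The Design Problem

A *mixer* is an invertible $Q$ such that $AQ$ has no zero column. Problem (3) of [DR] minimizes $\mu(AQ)$ subject to $\operatorname{supp}(Q^{-1}x)=\operatorname{supp}(x)$. If this is imposed on all 1-sparse signals, then $Q$ is diagonal and the MC does not change. Like [DR], we therefore ask only that $z=Q^{-1}x$ be close to $x$. Define
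$$\Delta(Q)=\|Q^{-1}-I\|_F^2,\qquad \Delta_{\rm row}(Q)=n\max_i\|e_i^\top(Q^{-1}-I)\|^2\ \ge\Delta(Q).$$
For a random signal with $\mathbb Exx^\top$ proportional to $I$, the relative error $\mathbb E\|z-x\|^2/\mathbb E\|x\|^2$ equals $\Delta/n$. The second quantity gives the best constant in
$$\|z-x\|_\infty\le\sqrt{\Delta_{\rm row}/n}\,\|x\|.$$

Call a matrix *balanced* if its column norms are nonzero and within a factor 2 of each other. This excludes lowering the MC by shrinking correlated columns almost to zero. The design problem is
$$\mu^\star(A,s)=\inf\{\mu(AQ):\ \Delta(Q)\le s,\ AQ\text{ balanced}\}. \tag{4}$$
Theorems 3.4(a) and 3.5(b) treat $\Delta_{\rm row}$ without the balance condition.

### 3.2 The Polar Mixer

**Definition 3.1 (Polar Mixer).** A target $F\in\mathbb R^{d\times n}$ is *admissible* if $AF^\top$ has rank $d$. For such $F$ and $t>0$, put
$$Q_{F,t}=I+t\,F^\top(FGF^\top)^{-1/2}F.$$

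#### 3.2.1 Invertibility

**Lemma 3.1.** *Let $2\le d\le\operatorname{rank}A$. Almost every $F$ is admissible, both for Lebesgue measure and for independent uniform unit columns.*

*Proof.* Choose $W\in\mathbb R^{d\times p}$ with $WA$ of rank $d$. The polynomial $\det(WAF^\top)$ is nonzero at $F=WA$ and is affine in each column of $F$. Affine hyperplanes are null sets in $\mathbb R^d$ and on its unit sphere. Induction on the columns shows that the polynomial is nonzero almost everywhere. ∎

**Proposition 3.2.** *Let $F$ be admissible, let $\Pi_F$ be the orthogonal projector onto its row space, and put $U=AF^\top(FGF^\top)^{-1/2}$. Then $Q=Q_{F,t}$ is positive definite, $U^\top U=I_d$, and*
$$AQ=A+tUF,\qquad \Delta(Q)<d,\qquad \Delta_{\rm row}(Q)\le n\max_i(\Pi_F)_{ii}. \tag{5}$$

*Proof.* The two identities follow by multiplication. The matrix $Q-I$ is positive semidefinite, and its range is the row space of $F$. Hence $E=I-Q^{-1}$ is symmetric with the same range, and its $d$ nonzero eigenvalues lie in $(0,1)$. Thus $\operatorname{tr}E^2<d$ and $E^2\preceq\Pi_F$. ∎

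The matrix $U$ is the polar factor of $AF^\top$. As $t$ grows, $AQ/t$ approaches an isometric copy of $F$, while the distortion stays below $d$.

#### 3.2.2 Reducing Mutual Coherence

**Theorem 3.3 (Main Theorem).** *Let $2\le d\le\operatorname{rank}A$.*

*(a) Let $F$ have independent uniform unit columns, and let $t\ge3$. Almost surely, $B=AQ_{F,t}$ is balanced and $\Delta(Q_{F,t})<d$. For all $i\ne j$ and $\tau>0$,*
$$P\{|\hat b_i^\top\hat b_j|\ge4/t+\tau\}\le2e^{-d\tau^2/2},\qquad P\{\mu(B)\ge4/t+\tau\}\le n^2e^{-d\tau^2/2}.$$

*(b) Polar mixers give*
$$\mu^\star(A,d)\le\mu_{n,d}\le\sqrt{2\log(2n)/d}.$$

*(c) Let $1\le k\le n/2$ and $d\ge Ck\log(en/k)$. There is a polar mixer with $\Delta(Q)<d$ such that a multiple $B$ of $AQ$ satisfies*
$$\|x\|^2\le\|Bx\|^2\le2\|x\|^2\quad\text{for all $2k$-sparse }x. \tag{6}$$

The proof is in Appendix A. Up to scaling, (6) is the RIP of order $2k$ with constant $1/3$.

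To compare (a) with (2), take $d=\operatorname{rank}A\ll n$ and $\epsilon n\gg1$. Since $\|G-I\|_F^2\ge n^2/d-n$, the coefficient of $\tau^2$ in (2) is at most $(1+o(1))d/4$, and it is $O(1)$ for heavy-tailed correlations. In (a) it is $d/2$ for every $A$.

#### 3.2.3 Preserving Sparsity

**Theorem 3.4 (Uniform Fidelity).** *Let $2\le d\le\operatorname{rank}A$.*

*(a) For every $\eta>0$, some polar mixer has $\mu(AQ)\le\mu_{n,d}+\eta$ and $\Delta_{\rm row}(Q)\le d+\eta$.*

*(b) If $n\ge50d$, some mixer has $AQ$ balanced and*
$$\mu(AQ)\le2\sqrt{\frac{\log(2n)}d},\qquad\|Q^{-1}-I\|_{\max}\le\frac{3\sqrt d}{n}.$$

The proof is in Appendix B. In (b), every signal satisfies $\|z-x\|_\infty\le3\sqrt d\,\|x\|_1/n$. Let $x_{\min}$ be the least nonzero magnitude in $x$. Thresholding the magnitudes of $z$ at $x_{\min}/2$ then returns the exact support whenever $\|x\|_1/x_{\min}<n/(6\sqrt d)$.

### 3.3 Optimality

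**Theorem 3.5 (Worst-Case Optimality).** *Let $A_\nu$ be $p\times n$ matrices whose columns all converge to the same unit vector, and let $Q_\nu$ be mixers. Then $\liminf_\nu\mu(A_\nu Q_\nu)\ge\mu_{n,d}$ under either of the following conditions:*

*(a) every $A_\nu Q_\nu$ is balanced and $\sup_\nu\Delta(Q_\nu)<d$;*

*(b) $\sup_\nu\Delta_{\rm row}(Q_\nu)<(d-1)/2$.*

The proof is in Appendix C. The matrices $A_\nu$ can be chosen with rank $p$. Taking suprema over matrices of rank $p$, Theorems 3.3 and 3.5 give
$$\boxed{\ \sup_A\mu^\star(A,d)\ \le\ \mu_{n,d}\ \le\ \sup_A\mu^\star(A,s)\qquad(2\le d\le p,\ \ 0\le s<d).\ }$$
Thus each point $(d,\mu_{n,d})$ lies on the worst-case frontier of (4).

The next result concerns individual matrices.

**Theorem 3.6 (Lower Bounds for Every HIM).** *Let $A$ be a $(\beta,\delta)$-HIM with $0\le\delta\le1/100$, let $m=\beta n$, and let $Q$ be a mixer. Read $1/0$ as $\infty$.*

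*(a) If $AQ$ is balanced and $\mu(AQ)\le\mu$, where $m^{-1/2}\le\mu\le1/20$, then*
$$\Delta(Q)\ge c\min\Big\{\frac1{\delta\mu},\ \frac{\beta\log m}{\mu^2\log(1/\mu)}\Big\}.$$

*(b) If a multiple of $AQ$ satisfies (6), where $16\le k\le m/100$, then*
$$\Delta(Q)\ge c\min\{k/\delta,\ \beta k\log(m/k)\}.$$

The proof is in Appendix D. Fix $\beta$, and suppose the rank is large enough for Theorem 3.3 to apply. In the stated ranges, we obtain two conclusions.

- If $\delta\le1/\log n$, the least distortion that yields (6) is $\Theta(k\log(n/k))$.
- If $\delta\le\mu/\log n$, the polar mixer reaches coherence $\mu$ with distortion within $O(\log(1/\mu))$ of the optimum. This is the classical gap between the greedy packing bound and Alon's bound, and we do not close it.

### 3.4 The Sharp Behavior of DogRot

Inequality (2) omits a fluctuation of order $\sqrt\epsilon$. To see that it fails, take any $A$ with $a_1\perp a_2=a_3$. As $\epsilon\to0$,
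$$\hat b_1^\top\hat b_2/\sqrt\epsilon\ \to\ \sum_k(K_{k1}G_{k2}+K_{k2}G_{k1}).$$
The limit is a nondegenerate Gaussian, because $K_{31}$ has coefficient 1. With $\tau=\epsilon^{3/4}$, the left side of (2) tends to 1 and the right side tends to 0.

Put $h=\max_i\|(G-I)e_i\|$ and $\Phi_u(M)=\|M\|_F\sqrt u+\|M\|u$.

**Theorem 3.7 (Sharp Law for DogRot).** *Let $Q=I+\sqrt\epsilon K$ with $0<\epsilon\le1/2$, and let $B=AQ$.*

*(a) For all $i\ne j$ and $u>0$,*
$$P\Big\{\Big|\hat b_i^\top\hat b_j-\frac{(1-\epsilon)G_{ij}}\alpha\Big|>\frac{8h\sqrt{\epsilon u}+4\epsilon\,\Phi_u(G)}\alpha\Big\}\le16e^{-u}.$$

*(b) If $\mu(A)\ge1/2$, then*
$$\mathbb E\,\mu(B)\asymp\min\Big\{1,\ \frac1\alpha+\frac{\|G\|_F\sqrt{\log n}+\|G\|\log n}{n}\Big\}.$$

*(c) With the infimum taken over invertible diagonal matrices $D$,*
$$\mathbb E\inf_D\Delta(QD)\ge\frac{\epsilon n(n-1)}{1+\epsilon(2n-1)}.$$

The proof is in Appendix E. Two consequences separate DogRot from the polar mixer.

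First, suppose a fraction $\rho\ge1/\log n$ of the pairs have $|G_{ij}|\ge1/2$. Then $\|G\|_F^2\ge\rho n^2/4$, so (b) gives $\mathbb E\mu(B)\ge c$ for every $\epsilon\le1/2$.

Second, whenever $\mu(A)\ge1/2$, bringing the expected MC below a small absolute constant requires $\epsilon n\ge1$. By (c), the expected distortion is then at least $(n-1)/3$, even after the best rescaling. The polar mixer reaches any fixed MC with distortion $O(\log n)$, provided the rank exceeds a corresponding multiple of $\log n$.

### 3.5 Practical Implementation

**Algorithm 1 (PolarMix).** *Input:* $A$ with unit columns, $2\le d\le\operatorname{rank}A$, and $t\ge3$.

1. Draw $F\in\mathbb R^{d\times n}$ with independent uniform unit columns, or randomly perturb a known line packing.
2. Compute the thin singular value decomposition $AF^\top=W\Sigma V^\top$.
3. Return $B=A+tWV^\top F$ and the map $z\mapsto Qz=z+tF^\top V\Sigma^{-1}V^\top Fz$.

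The construction costs $O(pnd)$ operations, compared with $O(pn^2)$ for DogRot.

There are two limitations. The condition number of $Q$ is at most $1+t\|F\|^2/\sigma_{\min}(AF^\top)$, and it can be large. Also, no mixer adds information to $y$: if $a_i=a_j$, no decoder distinguishes $e_i$ from $e_j$. Our theorems concern the design problem and do not assert recovery from (1).

## 4 Numerical Comparison

We ran no experiments, but the bounds can be evaluated at the sizes used in [DR], where $\sqrt\epsilon=0.025$. The minimal vectors of the Leech lattice give 98280 lines in $\mathbb R^{24}$ with coherence $1/2$ (Conway & Sloane, 1999). The last two columns below follow from Theorem 3.3, provided $\operatorname{rank}A\ge24$.

| Size of $A$ | DogRot MC, reported in [DR] | DogRot $\mathbb E\Delta$, Theorem 3.7(c) | PolarMix MC | PolarMix $\Delta$ |
|---|---|---|---|---|
| $40\times6552$ | 0.90 | $>2900$ | $\le0.51$ | $<24$ |
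| $30\times7129$ | 0.89 | $>3200$ | $\le0.51$ | $<24$ |

## 5 Conclusion

In the worst case, the distortion needed to decorrelate a sensing matrix is governed by the dimension of an optimal line packing. A low-rank update of the identity attains this trade-off for every matrix of sufficient rank. Two questions remain: whether the factor $\log(1/\mu)$ in Theorem 3.6(a) can be removed, and how the frontier changes when the condition number of $Q$ is constrained.

# Appendix

Below, $Z$ is a standard Gaussian variable and $g$ is a standard Gaussian vector. The lower Mills ratio bound gives
$$P\{Z^2>u\}\ge e^{-2u}\qquad(u\ge1). \tag{7}$$

## A Proof of Theorem 3.3

Let $F$ be admissible with unit columns $f_j$. By (5), $\|b_j/t-Uf_j\|=1/t$. Hence $\|b_j\|\in[t-1,t+1]$, and $B$ is balanced for $t\ge3$. Also $\|\hat b_j-b_j/t\|\le1/t$, so $\|\hat b_j-Uf_j\|\le2/t$. Since $U$ is an isometry,
$$|\hat b_i^\top\hat b_j-f_i^\top f_j|\le4/t. \tag{8}$$

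Part (a) follows from Lemma 3.1, (3), (5), (8) and a union bound.

For (b), Lemma 3.1 shows that admissible targets are dense among matrices with unit columns. Choose one with MC arbitrarily close to $\mu_{n,d}$, and let $t\to\infty$ in (8).

For (c), let $F$ have independent $N(0,1/d)$ entries. With positive probability, $\frac34\|x\|^2\le\|Fx\|^2\le\frac54\|x\|^2$ for all $2k$-sparse $x$ (Baraniuk et al., 2008). Almost surely $F$ is admissible. For these $x$,
$$\|AQx/t-UFx\|=\|Ax\|/t\le\sqrt{2k}\,\|x\|/t.$$
Taking $t=40\sqrt k$ gives $\frac23\|x\|^2\le\|AQx/t\|^2\le\frac43\|x\|^2$. This is (6) after scaling. ∎

## B Proof of Theorem 3.4

**(a)** Choose $F$ with $\mu(F)<\mu_{n,d}+\eta$ and with every $d$ columns linearly independent. For such vectors, the theorem of Forster (2002) gives an invertible $T$ with
$$\sum_j\frac{(Tf_j)(Tf_j)^\top}{\|Tf_j\|^2}=\frac ndI_d.$$
Put $D=\operatorname{diag}(1/\|Tf_j\|)$. The rows of $\sqrt{d/n}\,TFD$ form an orthonormal basis of the row space of $FD$. Hence $(\Pi_{FD})_{jj}=d/n$ for every $j$, while $\mu(FD)=\mu(F)$.

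By Lemma 3.1 and continuity, there is an admissible $F'$ near $FD$ with $\mu(F')<\mu_{n,d}+\eta$ and $n\max_j(\Pi_{F'})_{jj}<d+\eta$. Apply (5) to $F'$ with $t$ large.

**(b)** *Choice of target.* Let $F$ have independent uniform unit columns, and put
$$\Gamma=\sup_{\|v\|\le1}\big(\mathbb E\|F^\top v\|_1-\|F^\top v\|_1\big)\ge0.$$
Let $\sigma_j$ be independent random signs. Symmetrization and contraction (Ledoux & Talagrand, 1991) give
$$\mathbb E\Gamma\le2\,\mathbb E\sup_{\|v\|\le1}\sum_j\sigma_j|f_j^\top v|\le2\,\mathbb E\Big\|\sum_j\sigma_jf_j\Big\|\le2\sqrt n.$$
So $\Gamma\le3\sqrt n$ with probability at least $1/3$. By (3), $\mu(F)<2\sqrt{\log(2n)/d}$ with probability at least $3/4$. Fix an $F$ with both properties.

A uniform unit vector satisfies $\mathbb E|\theta_1|=\mathbb E|Z|/\mathbb E\|g\|\ge\sqrt{2/(\pi d)}$. For every unit $v$, it follows that
$$\|F^\top v\|_1\ge\big(\sqrt{2/\pi}-3/\sqrt{50}\big)\frac n{\sqrt d}=:\frac1\lambda,\qquad\text{where }\lambda<\frac{3\sqrt d}n.$$
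In particular, $F$ has rank $d$. The convex set $F[-\lambda,\lambda]^n$ has support function $\lambda\|F^\top v\|_1$, so it contains the unit ball. Therefore $F=FE_0$ for some $E_0$ with $\|E_0\|_{\max}\le\lambda$.

*Construction of the mixer.* The matrix $I-E_0$ lies in the linear space $\mathcal L=\{R:FR=0\}$. Consider the members of $\mathcal L$ with
$$\operatorname{rank}R=n-d,\qquad\ker R\cap\ker A=\{0\}.$$
One exists: take its range to be $\ker F$, and its kernel to be a $d$-dimensional space on which $A$ is injective. Both conditions express the nonvanishing of a polynomial on $\mathcal L$, so such members are dense. Choose one with $\|R-I\|_{\max}<3\sqrt d/n$.

Let the columns of $X$ be a basis of $\ker R$ for which $AX$ has orthonormal columns. Writing $^+$ for the pseudoinverse, put $Q=R^++tXF$. We have $RX=0$, $X^+R^+=0$, $X^+X=I_d$ and $RR^++F^+F=I_n$. Hence
$$Q^{-1}=R+t^{-1}F^+X^+.$$
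As $t\to\infty$, $Q^{-1}\to R$ and $AQ/t\to(AX)F$. All the claims hold for large $t$. ∎

## C Proof of Theorem 3.5

Put $\gamma_\nu=1/\|A_\nu Q_\nu\|_F$, $B_\nu=\gamma_\nu A_\nu Q_\nu$ and $E_\nu=I-Q_\nu^{-1}$. Then
$$B_\nu(I-E_\nu)=\gamma_\nu A_\nu.$$
The sequences $B_\nu$ and $E_\nu$ are bounded. Since $\|A_\nu\|_F=\sqrt n$, so is $\gamma_\nu$. Pass to a subsequence on which all three converge and $\mu(B_\nu)$ tends to its lower limit $\mu$. If $a$ is the common limit of the columns, then
$$B(I-E)=\gamma\,a\mathbf1^\top,\qquad\|B\|_F=1.$$

Let $S$ index the nonzero columns of $B$, and put $k=|S|$ and $r=\operatorname{rank}B$. The absolute correlations among these columns are at most $\mu$. Let $\Pi$ project onto the row space of $B$, and put $J=I-\mathbf1\mathbf1^\top/n$. Then $B(I-E)J=0$, so $\Pi EJ=\Pi J$. Since $\Pi$ is supported on $S\times S$,
$$\sum_{i\in S}\|e_i^\top E\|^2\ge\|\Pi EJ\|_F^2=r-\frac{\|\Pi\mathbf1\|^2}n\ge r-\frac kn. \tag{9}$$

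In case (a), balance forces $k=n$, and (9) gives $r-1<d$. Thus $r\le d$ and $\mu\ge\mu_{n,d}$.

In case (b), (9) gives $rn/k-1<(d-1)/2$. Place $\lceil n/k\rceil$ copies of the nonzero columns in mutually orthogonal spaces. This produces at least $n$ vectors of MC at most $\mu$, in dimension $r\lceil n/k\rceil\le2rn/k<d+1$. Again $\mu\ge\mu_{n,d}$. ∎

## D Proof of Theorem 3.6

Put $s=\Delta(Q)$, $E=I-Q^{-1}$ and $B=\gamma AQ$. Choose $\gamma>0$ so that the column norms of $B$ lie in $[1,2]$; in case (b), use the scaling in (6). Then
$$B=\gamma A+BE. \tag{10}$$

Let $N\in\mathbb R^{n\times m}$ have the orthonormal columns $(e_i-\operatorname{sgn}(G_{ij})e_j)/\sqrt2$, one for each pair in Definition 2.1. Then $\|AN\|_F^2\le m\delta$. Write $w_\ell$ for the columns of $BN$.

In case (a), the column belonging to the pair $\{i,j\}$ satisfies
$$\|w_\ell\|^2\ge\tfrac12(1-\mu)(\|b_i\|^2+\|b_j\|^2)\ge\tfrac14(1-\mu)(\|b_i\|+\|b_j\|)^2. \tag{11}$$
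In case (b), $\|w_\ell\|\ge1$ by (6). In both cases $\|w_\ell\|^2\ge1/2$. Put $u_\ell=w_\ell/\|w_\ell\|$.

The key step shows that small distortion forces these vectors to have much of their length in a low-dimensional space.

**Lemma D.1.** *If $400\,\delta s\|B\|^2\le n$, there is an orthogonal projector $P$ of rank $1\le r\le64s/\beta$ such that $\frac1m\sum_\ell\|Pu_\ell\|^2\ge\frac12$.*

*Proof.* Taking Frobenius norms in (10) gives $\gamma\le2+\|B\|\sqrt{s/n}$. Hence $\gamma\sqrt\delta\le\frac15+\frac1{20}=\frac14$.

Let $r_0=\lfloor64s/\beta\rfloor$, and let $P$ project onto the first $r=\min(r_0,p)$ left singular vectors of $B$. Then
$$\|(I-P)B\|^2\le\frac{\|B\|_F^2}{r_0+1}\le\frac{4n}{r_0+1}.$$
By (10),
$$\|(I-P)BN\|_F\le\gamma\sqrt{m\delta}+2\sqrt{\frac{ns}{r_0+1}}\le\frac{\sqrt m}2.$$
Since $\|w_\ell\|^2\ge1/2$, we get $\sum_\ell\|(I-P)u_\ell\|^2\le m/2$. In particular $P\ne0$. ∎

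**(a)** Gershgorin's theorem gives $\|B\|^2\le4(1+n\mu)\le8n\mu$. If the hypothesis of Lemma D.1 fails, then $s\ge1/(3200\,\delta\mu)$. Assume it holds.

By (11), $|u_\ell^\top u_{\ell'}|\le2\mu/(1-\mu)\le3\mu$ for $\ell\ne\ell'$. Put
$$q=\Big\lfloor\frac{\log m}{2\log(1/\mu)}\Big\rfloor\ge1,\qquad T=\sum_\ell u_\ell^{\otimes q}(u_\ell^{\otimes q})^\top.$$
Since $m\mu^{2q}\ge1$, we have $\|T\|_F^2\le m+m^2(3\mu)^{2q}\le2m^2(3\mu)^{2q}$.

Let $P_q$ project onto the symmetric $q$-tensors over the range of $P$. Its rank is $\binom{r+q-1}q$. Jensen's inequality and Cauchy–Schwarz give
$$m2^{-q}\le\sum_\ell\|Pu_\ell\|^{2q}=\operatorname{tr}(TP_q)\le\|T\|_F\binom{r+q-1}q^{1/2}.$$
Therefore
$$\Big(\frac{e(r+q)}q\Big)^q\ge\binom{r+q-1}q\ge(72\mu^2)^{-q}.$$
As $\mu\le1/20$, this yields
$$\frac{64s}\beta\ge r\ge\frac q{400\mu^2}\ge\frac{\log m}{1600\,\mu^2\log(1/\mu)}.$$

**(b)** Splitting the columns into blocks of size at most $2k$ gives $\|B\|^2\le2\lceil n/(2k)\rceil\le2n/k$. If the hypothesis of Lemma D.1 fails, then $s\ge k/(800\,\delta)$. Assume it holds.

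By (6), any $k$ of the $u_\ell$ form a matrix of squared norm at most 2. So, for each unit $\theta$, fewer than $k$ indices satisfy $(\theta^\top u_\ell)^2>2/k$. By the lemma, at least $m/3$ indices satisfy $\|Pu_\ell\|^2\ge1/4$. Averaging over a uniform unit vector $\theta$ in the range of $P$, identified with $\mathbb R^r$, gives
$$P\{\theta_1^2>8/k\}\le3k/m.$$

Write $\theta_1^2=Z^2/(Z^2+W)$, where $W\sim\chi^2_{r-1}$ is independent of $Z$. Since $k\ge16$, the event above holds when $W\le2r$ and $Z^2>32r/k$. By Markov's inequality and (7), its probability is at least $\frac12e^{-2-64r/k}$. Since $m\ge100k$, we conclude that
$$\frac{64s}\beta\ge r\ge\frac k{64}\Big(\log\frac mk-2-\log6\Big)\ge\frac k{384}\log\frac mk.\qquad∎$$

## E Proof of Theorem 3.7

**(a)** For a unit vector $x$, the vector $Kx$ has the law of $P_xg$, where $P_x=I-xx^\top$. Hence $\|Bx\|^2$ has the law of
$$x^\top Gx+2\sqrt\epsilon\,x^\top GP_xg+\epsilon\,g^\top P_xGP_xg.$$
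Its mean is $(1-\epsilon)x^\top Gx+\epsilon n$.

Take $x\in\{e_i,\ e_j,\ (e_i\pm e_j)/\sqrt2\}$. Then $\|P_xGx\|=\|P_x(G-I)x\|\le\sqrt2h$. So the linear term exceeds $4h\sqrt{\epsilon u}$ in absolute value with probability at most $2e^{-u}$. For $M\succeq0$, Laurent & Massart (2000, Lemma 1) give
$$P\{|g^\top Mg-\operatorname{tr}M|>2\Phi_u(M)\}\le2e^{-u}.$$

With probability at least $1-16e^{-u}$, all four squared norms are therefore within $L=4h\sqrt{\epsilon u}+2\epsilon\Phi_u(G)$ of their means. On this event, polarization gives $|b_i^\top b_j-(1-\epsilon)G_{ij}|\le L$. Also $\|b_i\|\|b_j\|$ lies between $\|b_i\|^2$ and $\|b_j\|^2$, so
$$|\alpha\,\hat b_i^\top\hat b_j-b_i^\top b_j|\le\big|\alpha-\|b_i\|\|b_j\|\big|\le L.$$
Adding these two bounds proves (a).

**(b)** *Upper bound.* We have $h^2\le\max_i(G^2)_{ii}\le\|G\|$, so $8h\sqrt{\epsilon u}\le4+4\epsilon\|G\|u$. Also $\epsilon n\le\alpha$. By (a) and a union bound,
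$$P\{\mu(B)>5/\alpha+8\Phi_u(G)/n\}\le8n^2e^{-u}.$$
Integrating this tail gives the upper bound.

*The term $1/\alpha$.* Choose $i\ne j$ with $|G_{ij}|\ge1/2$, and put $X=b_i^\top b_j$. Then $|\mathbb EX|\ge1/4$. As $X$ is a Gaussian polynomial of degree at most 2, hypercontractivity gives $\mathbb EX^4\le81(\mathbb EX^2)^2$. The Paley–Zygmund inequality gives $P\{|X|\ge1/8\}\ge1/144$. Markov's inequality gives $P\{\|b_i\|\|b_j\|>288\alpha\}\le1/288$. Thus $\mathbb E\mu(B)\ge c/\alpha$.

This proves (b) when $\epsilon n<1$ or $n\le e^{10}$, because $\alpha$ is then bounded.

*The remaining term.* Assume $\epsilon n\ge1$ and $n>e^{10}$, so that $\alpha\le2\epsilon n$. Put $u=\min\{(\log n)/10,\ n/\|G\|\}$. Then $u\ge1$ and
$$\Phi_u(G)/n\ge\tfrac1{10}\min\{1,\ \Phi_{\log n}(G)/n\}. \tag{12}$$

Split the indices into sets $J,J'$ whose sizes differ by at most 1. Since $\Phi_u$ is a norm, we can name them so that $S=\epsilon A_{J'}A_{J'}^\top$ satisfies $\Phi_u(S)\ge\epsilon\Phi_u(G)/2$. Also $\operatorname{tr}S\le\alpha$ and $\|S\|u\le\alpha$.

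For $j\in J$, write $b_j=v_j+\xi_j$, where $\xi_j=\sqrt\epsilon\sum_{k\in J'}K_{kj}a_k$. The $\xi_j$ are independent $N(0,S)$ vectors, independent of all the $v_j$, and $\mathbb E\|v_j\|^2\le\alpha$. With probability at least $1/2$, we have $\sum_{j\in J}\|v_j\|^2\le2\alpha|J|$. Condition on such values of the $v_j$. At least half of them have norm at most $2\sqrt\alpha$. Form at least $n/10$ disjoint pairs from these indices.

Fix one pair $\{i,j\}$. Shifting a centered scalar Gaussian cannot reduce its two-sided tail. Apply this fact first conditionally on $b_i$, and then conditionally on $\xi_j$. It shows that $|b_i^\top b_j|$ stochastically dominates $|\xi_i^\top\xi_j|$, which has the law of $|Z|\,\|Sg\|$ with $Z$ and $g$ independent.

Each of the events
$$|Z|\ge\sqrt u,\qquad\|Sg\|\ge\|S\|\sqrt u,\qquad\|Sg\|\ge\|S\|_F/2$$
has probability at least $e^{-2u}$. The first two follow from (7). The third has probability at least $3/16$ by Paley–Zygmund, since $\mathbb E\|Sg\|^4\le3\|S\|_F^4$. Using the larger of the two thresholds for $\|Sg\|$, we obtain
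$$P\{|b_i^\top b_j|\ge\Phi_u(S)/3\}\ge e^{-4u}.$$

Gaussian concentration gives $\|\xi_j\|\le\sqrt{\operatorname{tr}S}+4\sqrt{\|S\|u}\le5\sqrt\alpha$, except with probability at most $e^{-8u}$. The same holds for $\xi_i$. So, with probability at least $e^{-4u}-2e^{-8u}\ge\frac12n^{-2/5}$,
$$|\hat b_i^\top\hat b_j|\ge\frac{\Phi_u(S)}{147\alpha}\ge\frac{\Phi_u(G)}{588\,n}.$$
The pairs are conditionally independent, so at least one succeeds with probability at least $1/2$. Together with (12), this proves (b).

**(c)** Put $R=Q^{-1}$. From $Q+Q^\top=2I$ we get $R+R^\top=2RR^\top$. Thus row $i$ of $R$ has squared norm $R_{ii}$, and the squared distance from $e_i$ to the line spanned by that row is $1-R_{ii}$.

Let $\lambda_k$ be the eigenvalues of $\epsilon K^\top K=Q^\top Q-I$. Since $\operatorname{tr}R=\operatorname{tr}RR^\top=\sum_k(1+\lambda_k)^{-1}$,
$$\inf_D\Delta(QD)\ge n-\operatorname{tr}R=\sum_k\frac{\lambda_k}{1+\lambda_k}.$$
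The diagonal entries of $K^\top K$ are $\chi^2_{n-1}$ variables, and the off-diagonal entries have second moment $n-2$. Hence
$$\mathbb E\sum_k\lambda_k=\epsilon n(n-1),\qquad\mathbb E\sum_k\lambda_k^2=\epsilon^2n(n-1)(2n-1).$$
Cauchy–Schwarz now gives
$$\mathbb E\sum_k\frac{\lambda_k}{1+\lambda_k}\ge\frac{(\mathbb E\sum_k\lambda_k)^2}{\mathbb E\sum_k\lambda_k(1+\lambda_k)}=\frac{\epsilon n(n-1)}{1+\epsilon(2n-1)}.\qquad∎$$
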